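# Tight Bounds for Uniform and Damped Primal-Dual Approaches to the Steiner Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the damping in the primal-dual algorithm of Polzin and Vahdati Daneshmand can be relaxed. That algorithm uses the directed cut relaxation of the undirected Steiner problem. It achieves ratio two by letting the $g$ active components in each group of overlapping components share a total speed of 1.

Suppose that they instead share a total speed of $f(g)$ equally, where $f(1)=1$, $f$ is nondecreasing and $f(g)/g$ is nonincreasing. We show that with $r$ terminals, the worst case ratio is $\Theta(\max_k\min\{f(k),r/k\})$ for both the upper and the lower bound. It is therefore constant only if $f$ is bounded.

The case $f(g)=g$ is the textbook algorithm with uniform growth. On $n$ vertices, its ratio is $\Theta(\min\{\sqrt r,n^{1/4}\})$ for the lower bound and, with worst case tie-breaking, $\Theta(\min\{\sqrt r,n^{1/3}\})$ for the upper bound.

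Finally, every algorithm that grows exactly the active components, at speeds within a factor $\Lambda$ of each other, has ratio $\Omega((\log r)/\Lambda)$. All examples have polynomial size and work for every root.

**Keywords:** Steiner problem; bidirected cut relaxation; primal-dual; dual-ascent; worst case analysis

## 1 Introduction

An instance of the Steiner problem consists of an undirected network with $n$ vertices, $r$ of which are terminals. The task is to find a cheapest tree containing the terminals. A primal-dual algorithm returns such a tree, not necessarily cheapest, together with a dual solution that certifies its quality.

The textbook method raises the dual variables of all minimal violated sets at the same speed. On the undirected cut relaxation it has ratio two [1, 6]. The directed (or bidirected) cut relaxation is stronger. Its integrality gap is below two [2], and at most 1.898 [8]. These results use dual growth in which sets of terminals are merged at prescribed times, so they do not describe the textbook method on this relaxation.

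Polzin and Vahdati Daneshmand [9] considered that method. They report, without details, an instance on which it misses the ratio two. The cause is that many violated sets can pay for one arc together. Their algorithm $PD_C$ restores the ratio two by collecting overlapping sets into groups and dividing each speed by the number of growing sets in the group. This can slow a set down by a factor of order $r$, and their example leaves open whether a constant ratio requires any damping at all.

Unbounded ratios are known in two neighbouring settings:

- For directed networks, the textbook method can lose a linear factor [5]; see also [7]. These examples have asymmetric costs.
- Wong's dual-ascent [11] raises one set at a time. On undirected networks its lower bound can lose a factor $\Omega(\sqrt r)$ for a fixed root and $\Omega(r^{1/3})$ for every root [9, Example 1]; see also [3] on its trees. The example of [9] depends on most terminals waiting while a few grow.

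The standard schema is also extended in [4, 10] for quasi-bipartite graphs. We know of no earlier unbounded example, and no sublinear guarantee, for uniform growth on the directed relaxation of undirected instances.

In this paper we settle the worst case, up to constant factors, for a family of rules that runs from $PD_C$ to uniform growth. For example, if a group with $g$ active components has total speed $g^\alpha$, $0\le\alpha\le1$, the ratio is $\Theta(r^{\alpha/(1+\alpha)})$. In particular, moving the textbook method from the weaker relaxation to the stronger one can worsen its lower bound by a factor of order $\sqrt r$, and by no more.

Section 2 derives the guarantees from the symmetry of the costs. Section 3 shows that no choice of comparable speeds gives a constant ratio. Section 4 constructs instances matching the guarantees, and section 5 concludes. The guarantees in terms of $n$ are proved in an appendix.

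### Preliminaries

Let $G=(V,E,c)$ be connected with positive costs. Let $R$ be the set of terminals, with $r\ge2$, and let $z_1\in R$ be the root. Distances are denoted by $d_G$. Each edge $(u,v)$ yields two arcs $[u,v]$ and $[v,u]$ of cost $c(u,v)$. We direct solutions towards the root, which is the mirror image of the convention in [9].

A **Steiner set** is a set $W\subseteq V\setminus\{z_1\}$ containing a terminal. Its cut $\delta^+(W)$ consists of the arcs leaving it. The relaxation and its dual are

$$LP_C:\quad \min\sum_{[u,v]} c(u,v)x_{uv}\quad\text{s.t.}\quad x(\delta^+(W))\ge1\ \ (W\text{ Steiner set}),\quad x\ge0;$$

$$DLP_C:\quad \max\sum_W y_W\quad\text{s.t.}\quad \ell[u,v]:=\sum_{W:\,[u,v]\in\delta^+(W)}y_W\le c(u,v),\quad y\ge0.$$

Their common value is $v(LP_C)$. We call $\ell[u,v]$ the **load** of the arc and $\bar c[u,v]:=c(u,v)-\ell[u,v]$ its **reduced cost**. An arc of reduced cost zero is **tight**. A vertex $u$ **reaches** $v$ if there is a path of tight arcs from $u$ to $v$.

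The **component** $C(z)$ of a terminal $z$ is the set of vertices it reaches. It is **active** if it avoids the root and properly contains no other component. Equal sets are counted once. The active components are exactly the minimal violated sets.

An active component equals $C(z)$ for each of its terminals $z$, so distinct active components share no terminal. Every component avoiding the root contains an active one. Components only grow as $y$ increases. Hence each active component contains an active component of any earlier time, and the number $N(t)$ of active components at time $t$ is nonincreasing.

A **run** starts with $y=0$ at time 0. It raises $y_S$ for the active components $S$, and for no other sets, at speeds in $[0,1]$ until none is left. Afterwards $y$ stays fixed. Arithmetic is exact, and speeds and components are constant on each of finitely many left-closed intervals. So a description of a run can be verified by deriving it at time $t$ from its validity before $t$.

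An edge is appended to a list $H$ when one of its arcs first becomes tight, with ties broken arbitrarily. A **group** is a connected component of $(V,H)$ containing a terminal. The output tree is obtained by running Kruskal's algorithm on $H$ in list order and repeatedly deleting non-terminal leaves. This is the same as reverse deletion [9, Lemma 4]. We write *upper* for the cost of this tree, *lower* for the final value of $\sum_Wy_W$, and *optimum* for the cost of a cheapest Steiner tree.

A function $f$ on the positive integers is **admissible** if $f(1)=1$, $f$ is nondecreasing and $f(g)/g$ is nonincreasing. The algorithm $PD_f$ gives speed $f(g)/g$ to each active component in a group with $g$ active components. For $f\equiv1$ it is $PD_C$. For $f(g)=g$ it is uniform growth, denoted by $PD_{\rm unif}$. We put

$$\rho_f(r):=\max_{1\le k\le r}\min\{f(k),\,r/k\}.$$

## 2 Symmetric Costs: A General Guarantee

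The analysis of $PD_C$ in [9] counts the tree arcs in the growing cuts. We instead bound how fast a tight path can advance. The tool is the **potential** $p(v):=\sum_{W\ni v}y_W$. Reading a dual solution as data on the vertices is in the spirit of the simplex embeddings of [4].

**Lemma 1** In every run the following hold.

(a) If $u$ reaches $v$, there is a path from $v$ to $u$ of reduced cost $p(u)-p(v)\ge0$.

(b) The maximum of $p$ is attained at a terminal and bounds all loads. At time $t$ it is at most $t$. In particular, every edge in $H$ at time $t$ costs at most $t$.

(c) If a terminal $z$ has a path to the root of reduced cost $d$, then $p(z)$ subsequently increases by at most $d$.

**Proof:** Since costs are symmetric,
$$p(u)-p(v)=\ell[u,v]-\ell[v,u]=\bar c[v,u]-\bar c[u,v]$$
for every edge. Summing along a tight path gives (a).

A vertex of positive potential is reached by a terminal, whose potential is at least as large by (a). A terminal lies in at most one active component at a time, so its potential is at most $t$. Together with $\ell[u,v]\le p(u)$, this gives (b).

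For (c), the cut of every Steiner set containing $z$ includes an arc of the path. □

Every edge enters $H$ through a tight arc $[u,v]$. This arc has positive load, so $u$ already belonged to a group at an earlier time. If Kruskal's algorithm accepts the edge, it either **attaches** an isolated non-terminal $v$ or **merges** two groups.

Let $\mu_1,\dots,\mu_{r-1}$ be the times of the merges. At time $t$, exactly $|\{i:\mu_i>t\}|$ groups avoid the root, and each of them contains an active component. Call a run **steady** if each such group always has total speed at least 1. For steady runs, integration gives

$$\sum_i\mu_i\le\mathit{lower}.\tag{1}$$

Following attaching arcs backwards from a vertex $v$ of a group leads to a terminal. The resulting path from that terminal to $v$ is the **trail** of $v$. A merging arc $[u,v]$ has two trails: the trail of $v$, and the trail of $u$ extended by $[u,v]$. Both are complete by the time of the merge. By induction over the merges, these $2(r-1)$ trails connect all terminals. They lie in Kruskal's tree, so they cover the output tree.

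Consider a trail $u_0,\dots,u_l$ whose edges enter $H$ at times $t_1<\dots<t_l$, and put $t_0:=0$. For $\tau\in[t_{j-1},t_j)$, let $u(\tau):=u_{j-1}$ and let $\mathcal A(\tau)$ be the family of active components containing $u(\tau)$. For $\tau\ge t_l$ let $\mathcal A(\tau)$ be empty. Write $\sigma(\tau)$ for the total speed of $\mathcal A(\tau)$.

Before time $t_j$, the vertices $u_{j-1}$ and $u_j$ are not connected in $H$. So during $[t_{j-1},t_j)$, every member of $\mathcal A(\tau)$ has $[u_{j-1},u_j]$ in its cut. Also, $p(u_{j-1})=0$ at time $t_{j-1}$. Therefore

$$c(u_{j-1},u_j)=\int_{t_{j-1}}^{t_j}\sigma(\tau)\,d\tau.\tag{2}$$

A component that has paid for part of a trail keeps raising the potential there. Since the potential is bounded, the same components cannot keep advancing a trail together.

**Lemma 2** Consider a trail that is complete by time $t$, and let $0\le s\le t$. For $\tau\in[s,t)$, let $\mathcal B(\tau)\subseteq\mathcal A(\tau)$ be a piecewise constant family whose members each have speed at most $\lambda$. Then the integral over $[s,t)$ of the total speed of $\mathcal B(\tau)$ is at most $t\sqrt{2\lambda N(s)}$.

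**Proof:** Choose one terminal from each component active at time $s$, and order the resulting set $Z$. Every active component $S$ at a time $\tau\ge s$ meets $Z$. Assign it to its first terminal $z$ in $Z$. Then $S=C(z)$, and distinct components active at the same time receive distinct terminals.

Let $\xi_z(\tau)$ be the speed of the member of $\mathcal B(\tau)$ assigned to $z$, or 0 if there is none. Put $X_z(\tau):=\int_\tau^t\xi_z$.

If $\xi_z(\tau)>0$, then $C(z)$ contains the fixed vertex $u(\tau)$ from time $\tau$ on. So the sum of $X_z(\tau)$ over these $z$ is at most the potential of $u(\tau)$ at time $t$, which is at most $t$. Hence

$$\frac12\sum_{z\in Z}X_z(s)^2=\int_s^t\sum_{z\in Z}\xi_z(\tau)X_z(\tau)\,d\tau\le\lambda t^2 .$$

The Cauchy–Schwarz inequality gives $\sum_zX_z(s)\le t\sqrt{2\lambda|Z|}$. □

**Theorem 3** Consider a steady run in which any $k$ or fewer active components with a common arc in their cuts always have total speed at most $F$. Then
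$$\mathit{upper}\le2\left(F+\sqrt{2rF/k}\right)\mathit{lower}.$$
If the hypothesis holds with $k=r$, then $\mathit{upper}\le2F\cdot\mathit{lower}$.

**Proof:** Take a trail of a merge at time $\mu$. Let $\mathcal B(\tau)$ consist of all but the $k$ fastest members of $\mathcal A(\tau)$. The omitted members have total speed at most $F$, so each member of $\mathcal B(\tau)$ has speed at most $F/k$. By (2) and lemma 2, the trail costs at most $\mu(F+\sqrt{2rF/k})$. If $k=r$, then $\mathcal B(\tau)$ is empty and the trail costs at most $\mu F$. Sum over the trails and use (1). □

**Corollary 4** For admissible $f$, the algorithm $PD_f$ satisfies $\mathit{upper}\le6\rho_f(r)\cdot\mathit{lower}$.

**Proof:** The run is steady because $f\ge1$. If $\kappa\le k$ components share an arc, they lie in one group with $g\ge\kappa$ active components. Their total speed is $\kappa f(g)/g\le f(\kappa)\le f(k)$. So theorem 3 applies with $F=f(k)$.

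Choose the largest $k$ with $kf(k)\le r$. Then $f(k)\le\rho_f(r)$. If $k<r$, maximality gives $r/(k+1)\le\rho_f(r)$, and hence $r/k\le2\rho_f(r)$. The last inequality also holds if $k=r$. Substituting both estimates proves the claim. □

Theorem 3 also covers a **local variant** of $PD_f$. Here a component $S$ has speed $f(K)/K$, where $K$ is the largest number of active components whose cuts share one arc of $\delta^+(S)$. Since $K\le g$, no component is slower than under the group rule, and the run is steady. Each of $\kappa$ components sharing an arc has $K\ge\kappa$, so corollary 4 remains valid. For $f\equiv1$, theorem 3 gives ratio two.

For uniform growth, the number of vertices imposes further limits. The proof is in the appendix.

**Theorem 5** The algorithm $PD_{\rm unif}$ satisfies $\mathit{upper}\le6n^{1/3}\cdot\mathit{lower}$ and $\mathit{optimum}=O(n^{1/4})\cdot\mathit{lower}$.

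## 3 Comparable Speeds: No Constant Ratio

As in [9, Example 1], our instances let some terminals pay for many long paths at once, which other terminals then use almost for free. We also use the observation that overlapping components accelerate tight paths, illustrated in [2, Figures 3 and 4] and [8, Figure 4]. The difficulty is that no terminal waits: the long paths must be ready before their users have grown much.

We first describe the part common to all our examples. Let $M\ge2$. A **block** is a connected network with at most $M/2$ terminals, one of which is the **anchor** $a_0$. It has $M$ distinguished non-terminals $b_1,\dots,b_M$, called **tops**. It is **ready by time $T$** for a class of runs if both of the following hold:

1. Each of its other terminals is joined to $a_0$ by an edge of cost at most $T$.
2. Whenever the block is an induced part of an instance, does not contain the root, and is left only by edges costing more than $T$, the anchor reaches all tops by time $T$ in every run of the class.

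In the situation of condition 2, lemma 1(b) shows that no edge leaving the block enters $H$ by time $T$. Until then, no group crosses the boundary of the block.

From a block we build two instances. For $G$, take two copies and join their anchors by an edge of cost $2T$. Add terminals $o_1,\dots,o_M$, and join $o_j$ to both copies of $b_j$ by edges of cost $2T$. For $G^+$, additionally join every $o_j$ to one of the anchors by an edge of cost $8T$. Both instances have at most $2M$ terminals, and $G^+$ has $\mathit{optimum}\le16TM$.

**Lemma 6** Let a block be ready by time $T$. Suppose that its tops have distance at least $D$ from its terminals, and lie in different connected components once the terminals are deleted. Then for every root and every run of the class:

(a) on $G$, we have $v(LP_C)/\mathit{lower}\ge D/(28T)$;

(b) on $G^+$, every Steiner tree contained in $H$ costs at least $D/(32T)$ times *optimum*.

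**Proof:** In either instance, one copy of the block avoids the root. At time $T$ its anchor reaches its tops. By lemma 1, each of these tops has a path back to the anchor of reduced cost at most $T$.

Thus this anchor has paths of reduced cost at most $3T$ to and from every terminal. Every terminal therefore has a path of reduced cost at most $6T$ to the root. By lemma 1, $p\le7T$ throughout the run. It follows that
$$\mathit{lower}\le\sum_{z\in R}p(z)\le14TM,$$
and that no edge of cost $8T$ enters $H$.

A feasible solution of $LP_C$ on $G$ supports a unit flow from each $o_j\ne z_1$ to the root. Each flow path has cost at least $D$ up to its first terminal other than $o_j$. That part uses only edges incident with the non-terminal components of the two copies of $b_j$. These edge sets are disjoint for different $j$, so
$$v(LP_C)\ge(M-1)D\ge MD/2.$$
This proves (a). On $G^+$, a Steiner tree in $H$ is also a Steiner tree of $G$. It costs at least $MD/2$, which proves (b). □

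Call a run **$\Lambda$-balanced** if all active components always have speeds in $[1/\Lambda,1]$. After rescaling time, this covers every rule that keeps simultaneous speeds within a factor $\Lambda$. The rule may depend on the whole instance.

**Example 1** Let $h\ge1$ and $M:=2^{h+1}$. Take $2^h$ terminals joined pairwise by edges of cost 2, and choose any one as the anchor. Add $M$ complete binary trees of depth $h$ with unit edge costs. They all have these terminals as their leaves and are otherwise disjoint. Their roots are the tops.

**Theorem 7** For all $\Lambda\ge1$ and $h\ge1$, there are instances $G$ and $G^+$ with $r=2^{h+2}$ and $n=O(r^2)$ on which, for every root, every $\Lambda$-balanced run satisfies
$$\frac{v(LP_C)}{\mathit{lower}}\ge\frac{h}{56\Lambda}\ \text{ on }G,\qquad \frac{\mathit{upper}}{\mathit{optimum}}\ge\frac h{64\Lambda}\ \text{ on }G^+.$$

**Proof:** By lemma 6 with $D=h$, it suffices to show that example 1 is ready by time $T=2\Lambda$.

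Call a leaf $a$ unfinished while $p(a)<2$. We claim that, as long as there is an unfinished leaf, the active components in the block are exactly those of the unfinished leaves. We also claim that each contains only its leaf and ancestors of that leaf.

Suppose this has held so far. Then all leaves have $p\le2$, and the time is at most $2\Lambda$. Let $v$ have children $u$ and $u'$. A component of a leaf below $u$ contains $v$ precisely when it contains $u$ and $[u,v]$ is tight. Hence, writing $x^+$ for $\max\{x,0\}$,

$$\ell[u,v]=\min\{p(u),1\},\qquad \ell[v,u']=(p(u)-1)^+,\qquad p(v)=(p(u)-1)^++(p(u')-1)^+ .$$

So $p\le2$ throughout the block, and $p<2$ at every ancestor of an unfinished leaf $a$. No tight arc leaves the set consisting of $a$ and its ancestors: downward arcs leaving it have load below 1, and arcs from $a$ to other leaves have load $p(a)<2$. Thus $C(a)$ is active. A finished leaf reaches every leaf, so its component is not minimal. This proves the claim.

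The last leaf finishes by time $2\Lambda$. At that moment the formulas give $p=2$ throughout the block, so all upward arcs are tight. □

## 4 Group Speeds: A Tight Example

In example 1, each additional level doubles the number of terminals. To match corollary 4, we instead use a fresh batch of $k-1$ terminals for each level. A batch arrives at its level along a path reserved for it and paid for by earlier batches. In this way no vertex is reached by more than two growing batches, and the potentials stay small.

**Example 2** Let $f$ be admissible, and let $k\ge2$ and $1\le h\le f(k)$ be integers. Put

$$M:=2hk,\qquad \theta:=k/f(k)\ge1,\qquad \tau_i:=2k+(i-1)\theta,\qquad T:=3k.$$

Note that $\tau_{h+1}\le T$.

A **tower** consists of non-terminals in layers $1,\dots,h+1$. Its vertices are partitioned into the following paths:

- For each $i=2,\dots,h$, one **lane of type $i$**, running through the layers $1,\dots,i-1$.
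- One or more **masts**, each running through all the layers. The last vertex of a mast is a top.

In addition, the last vertex of the lane of type $i$ is joined to every vertex in layer $i$ of the tower. All edges of a tower cost $k$.

The block consists of disjoint towers with $M$ masts in total, together with the terminals below. Let $L_i$ be the union of the $i$-th layers. Let $P_i$ be the set of vertices on lanes of type $i$, with $P_1:=\emptyset$.

The terminals are the anchor $a_0$ and disjoint batches $A_1,\dots,A_h$ of $k-1$ terminals each. There are at most $hk=M/2$ of them. They have the following edges:

- Each terminal in $\{a_0\}\cup A_1$ is joined to every vertex of $L_1$ at cost $\tau_1=2k$.
- For $i\ge2$, each terminal in $A_i$ is joined to the first vertex of every lane of type $i$ at cost $\tau_i$.
- For $i\ge1$, each terminal in $A_i$ is joined to $a_0$ at cost $\tau_i+1$.

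**Lemma 8** This block is ready by time $T$ for $PD_f$ and for its local variant.

**Proof:** Condition 1 holds because $\tau_i+1\le\tau_{i+1}\le T$. We verify condition 2.

All edges at a terminal of $A_i$ cost at least $\tau_i$. By lemma 1(b), it is a group by itself until time $\tau_i$ and grows at speed 1. At that time its outgoing arcs of cost $\tau_i$ become tight. The same holds for $a_0$ with $\tau_1$.

For $1\le i\le h$, **round $i$** consists of the times $\tau_i+s\theta$ with $0\le s<1$. Put

$$U_i:=\{a_0\}\cup A_1\cup\dots\cup A_{i-1}\cup L_1\cup\dots\cup L_i .$$

We claim that during round $i$, apart from the isolated terminals of later batches, the block has exactly $k$ active components:

- For each $a\in A_i$, the component $C(a)=\{a\}\cup P_i\cup L_i$.
- The component $C(a_0)\subseteq U_i$. It contains $L_1\cup\dots\cup L_i$ and, if $i\ge2$, also $A_1$.

These components lie in one group, and their cuts share the arcs from $L_i$ to $L_{i+1}$. Under either rule each has speed $f(k)/k=1/\theta$. So at time $\tau_i+s\theta$, each has grown by $s$ in this round.

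Assume the claim holds before time $\tau_i+s\theta$.

*The stated vertices are reached.* Each completed round $j$ has put load $k$ on all arcs from $L_j$ to $L_{j+1}$, so they are tight. It has also made $[a,a_0]$ tight for all $a\in A_j$. Round 1, if completed, has made $[a_0,a]$ tight for all $a\in A_1$. Thus each $a\in A_i$ reaches $P_i\cup L_i$. The anchor reaches $L_1,\dots,L_i$ along the lanes and masts, and reaches $A_1$ if $i\ge2$.

*No arc from $U_i\cup A_i$ to a vertex outside $U_i$ is tight.* There are four cases.

1. Arcs into later batches or out of the block cost at least $\tau_{i+1}$, which exceeds the current time.
2. Arcs from $L_i$ to $L_{i+1}$ have load $ks<k$.
3. For $a\in A_i$, the arc $[a_0,a]$ has load $2k+(i-1)+s<\tau_i+1$.
4. Consider $[v,a]$ with $v\in L_1$ and $a\in A_i$. Its load is at most $p(v)$. If $i=1$, then $p(v)=ks<\tau_1$. Otherwise $v\in P_i$, and only the components of $A_1$, $A_i$ and $a_0$ have contributed to $p(v)$. Hence
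$$p(v)=(k-1)+(k-1)s+(i-1+s)<2k+i-2<\tau_i .$$

*For $a\in A_i$, no tight arc leaves $\{a\}\cup P_i\cup L_i$.* Only arcs with head in $U_i$ remain to be checked. The arc $[a,a_0]$ has load $\tau_i+s<\tau_i+1$. Upward arcs from $P_i$ stay in $P_i\cup L_i$. What is left are the downward arcs $[v,w]$ leaving the set, with $v$ in some layer $j\le i$.

1. Suppose $j\ge2$, so $w\in L_{j-1}$. Every set grown for the anchor that contains $v$ also contains $w$. If $j<i$, then $w$ is the last vertex of a lane of type $j$, so the sets grown for $A_j$ in round $j$ contain $w$ too. The only other sets containing $v$ are those grown for $A_i$ in this round. The load is at most $(k-1)s<k$.
2. Suppose $j=1$, so $w\in\{a_0\}\cup A_1$ and the arc costs $2k$. Round 1 contributes at most $k$ to its load. In later rounds the anchor's component contains $w$, and only $A_i$ contributes. The load is at most $k+(k-1)s<2k$.

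The components are therefore as stated. For $a\in A_i$, the set $C(a)$ contains only one terminal, so it is active. Every terminal of an earlier batch reaches $a_0$. Hence $C(a_0)$ is active, and the earlier batches give no further active component. This proves the claim.

At time $\tau_{h+1}$ all upward arcs of the masts are tight, so the anchor reaches every top. □

We use example 2 in two ways.

**Separate towers.** Take $M$ towers with one mast each. A tower has at most $2h^2$ vertices, so $G$ and $G^+$ have at most $4hk$ terminals and $O(h^3k)$ vertices. Lemma 6 applies with $D=hk$. For every root and every tie-breaking, it gives

$$\frac{v(LP_C)}{\mathit{lower}}\ge\frac h{84}\ \text{ on }G,\qquad \frac{\mathit{upper}}{\mathit{optimum}}\ge\frac h{96}\ \text{ on }G^+.\tag{3}$$

The second bound holds for every Steiner tree in $H$, so a better pruning procedure would not help.

**One shared tower.** Take a single tower with $M$ masts. Now $G^+$ has at most $4hk$ terminals and only $O(h^2k)$ vertices. Given the root, fix a copy of the block that avoids it. Break ties in $H$ in favour of the mast edges of this copy and the edges from its tops to the terminals $o_j$.

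The first vertex of each mast is attached to a terminal at time $\tau_1$. Each mast edge then enters $H$ while its upper end is isolated. Finally, at time $2T$, the edge from each $o_j\ne z_1$ to its top enters while $o_j$ is isolated.

Kruskal's algorithm accepts all these edges. At least $M-1$ masts thus lie on paths between terminals and survive the pruning. Hence

$$\frac{\mathit{upper}}{\mathit{optimum}}\ge\frac{(M-1)hk}{16TM}\ge\frac h{96}.\tag{4}$$

In the next two theorems, the worst case is the supremum over instances, roots and tie-breaking.

**Theorem 9** Let $f$ be admissible. On instances with at most $r$ terminals, each of
$$\frac{\mathit{upper}}{\mathit{lower}},\qquad \frac{\mathit{upper}}{\mathit{optimum}},\qquad \frac{\mathit{optimum}}{\mathit{lower}},\qquad \frac{v(LP_C)}{\mathit{lower}}$$
has worst case $\Theta(\rho_f(r))$, both for $PD_f$ and for its local variant. The constants do not depend on $f$. The ratios are bounded independently of $r$ if and only if $f$ is bounded.

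**Proof:** All four ratios lie between 1 and $\mathit{upper}/\mathit{lower}$, so corollary 4 bounds them from above.

For the converse we may assume $\rho:=\rho_f(r)\ge4$. Let $k$ attain the maximum defining $\rho$, and put $h:=\lfloor\rho/4\rfloor\ge\rho/8$. Then $k\ge2$, $h\le f(k)$ and $4hk\le r$, so (3) applies.

The last statement follows from $f(\lfloor\sqrt r\rfloor)\le\rho_f(r)\le f(r)$. □

**Theorem 10** Consider $PD_{\rm unif}$ on instances with at most $r$ terminals and at most $n$ vertices, where $2\le r\le n$.

(a) The worst case of $\mathit{optimum}/\mathit{lower}$ and of $v(LP_C)/\mathit{lower}$ is $\Theta(\min\{\sqrt r,n^{1/4}\})$.

(b) The worst case of $\mathit{upper}/\mathit{optimum}$ and of $\mathit{upper}/\mathit{lower}$ is $\Theta(\min\{\sqrt r,n^{1/3}\})$.

**Proof:** Here $\rho_f(r)\le\sqrt r$, so the guarantees follow from corollary 4 and theorem 5.

Take $k=h\ge2$ in example 2, which gives at most $4h^2$ terminals. Then (3) uses $O(h^4)$ vertices and (4) uses $O(h^3)$ vertices. In each case choose the largest $h$ permitted by $r$ and $n$. If no $h\ge2$ is permitted, the claimed bound is a constant and holds trivially. □

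Only (4) depends on the tie-breaking. Under every tie-breaking rule, (3) still gives $\mathit{upper}/\mathit{optimum}=\Omega(\min\{\sqrt r,n^{1/4}\})$.

## 5 Concluding Remarks

Within the family $PD_f$, a constant ratio allows the damping of $PD_C$ to be weakened by a constant factor and no further. The damping may be based on the number of components sharing an arc instead of the size of a group, but the same limit then applies. Without damping, the loss is of order $\sqrt r$. It already occurs relative to $v(LP_C)$, so it is caused by the growth rule and is unrelated to the integrality gap.

One gap remains. For constant $\Lambda>1$, the best worst case ratio of a $\Lambda$-balanced rule lies between $\Omega(\log r)$ and $O(\sqrt r)$. Example 2 relies on precise arrival times, which such a rule can disturb. We do not know whether this freedom suffices for a polylogarithmic ratio.

## References

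[1] A. Agrawal, P. Klein, and R. Ravi. When trees collide: An approximation algorithm for the generalized Steiner problem on networks. *SIAM Journal on Computing*, 24:440–456, 1995.

[2] J. Byrka, F. Grandoni, and V. Traub. The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2. In *Proceedings of FOCS*, 2024. arXiv:2407.19905.

[3] A. Candia-Véjar and H. Bravo-Azlán. Worst-case performance of Wong's Steiner tree heuristic. *Discrete Applied Mathematics*, 154, 2006.

[4] D. Chakrabarty, N. R. Devanur, and V. V. Vazirani. New geometry-inspired relaxations and algorithms for the metric Steiner tree problem. *Mathematical Programming*, 130:1–32, 2011.

[5] Z. Friggstad and R. Mousavi. A constant-factor approximation for quasi-bipartite directed Steiner tree on minor-free graphs. arXiv:2111.02572, 2021.

[6] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24:296–317, 1995.

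[7] V. Melkonian. New primal-dual algorithms for Steiner tree problems. *Computers & Operations Research*, 34, 2007.

[8] P. Paschmanns and V. Traub. The bidirected cut relaxation for Steiner tree: Better integrality gap bounds and the limits of moat growing. arXiv:2602.19879, 2026.

[9] T. Polzin and S. Vahdati Daneshmand. Primal-dual approaches to the Steiner problem. Technical Report 14/2000, Universität Mannheim, 2000.

[10] S. Rajagopalan and V. V. Vazirani. On the bidirected cut relaxation for the metric Steiner tree problem. In *Proceedings of SODA*, 1999.

[11] R. T. Wong. A dual ascent approach for Steiner tree problems on a directed graph. *Mathematical Programming*, 28:271–287, 1984.

## Appendix: Guarantees in Terms of the Number of Vertices

### Distant vertices have large neighbourhoods (section 2)

A tower of height $h$ in example 2 has at least order $h^2$ vertices. The next lemma shows that this is unavoidable.

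**Lemma 11** Let $m\ge1$ be an integer. In any run, suppose that $v$ belongs to a group at time $s>0$ and that $d_G(v,R)>3ms$. Then at least $m^2$ vertices lie within distance $3ms$ of $v$.

**Proof:** The trail of $v$ costs more than $3ms$, and each of its edges costs at most $s$. Its shortest final segment of cost at least $ms$ therefore stays within distance $2ms$ of $v$. The time intervals in (2) are disjoint. So at time $s$, the sets meeting the ball of radius $2ms$ around $v$ have total dual value at least $ms$.

Each such set of positive value contains a tight path from a terminal into that ball. The edges of this path cost at most $s$. For each $j=2m+1,\dots,3m$, it therefore has a vertex whose distance from $v$ lies in $((j-1)s,js]$.

Thus each such set has at least $m$ vertices in the ball of radius $3ms$. The potentials in this ball sum to at least $m^2s$, and each of them is at most $s$. □

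### Proof of theorem 5 (section 2)

For uniform growth, $\mathit{lower}=\int_0^\infty N(t)\,dt$. Given $q>0$, let $t^*$ be the first time with $N(t^*)\le q$. Then $qt^*\le\mathit{lower}$, and at most $q$ merges occur after $t^*$.

Consider a trail of a merge at time $\mu>t^*$. Its **late part** is the final segment formed by the edges entering $H$ after $t^*$. If there are no such edges, it is just the last vertex. In either case, its first vertex belongs at time $t^*$ to the group of the terminal at which the trail starts.

The first edge of the late part costs at most $\mu$. By (2) and lemma 2 with $s=t^*$ and $\lambda=1$, the other edges cost at most $\mu\sqrt{2q}$ in total. By (1), all late parts together cost at most

$$2\left(1+\sqrt{2q}\right)\mathit{lower}.\tag{5}$$

**The output tree.** Its edges outside the late parts are in $H$ at time $t^*$. They cost at most $nt^*\le(n/q)\,\mathit{lower}$ in total. With $q=n^{2/3}$ we obtain
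$$\mathit{upper}\le\left(2+(1+2\sqrt2)\,n^{1/3}\right)\mathit{lower}\le6n^{1/3}\cdot\mathit{lower}.$$

**The optimum.** Put $q:=\sqrt n$ and $m:=\lceil n^{1/4}\rceil$. If $t^*=0$, the late parts cover the output tree and (5) suffices. Otherwise we construct a subgraph connecting all terminals.

For $s>0$, choose a maximal set $Y_s$ of vertices that belong to groups at time $s$ and have distance more than $6ms$ from $R$ and from each other. The balls of radius $3ms$ around them are disjoint, so lemma 11 gives $|Y_s|\le n/m^2\le q$. By maximality, each vertex $v$ of a group has a vertex $\varphi_s(v)\in R\cup Y_s$ within distance $6ms$. For terminals take $\varphi_s(z)=z$.

Choose $I\ge0$ such that $H$ is empty at time $t^*/2^{I+1}$. Process the values $s=t^*/2^I,\dots,t^*/2,t^*$ in this order. For every edge $(u,v)$ that is in $H$ at time $s$, add a shortest path between $\varphi_s(u)$ and $\varphi_s(v)$, unless these vertices are already connected in the subgraph. Each added path costs at most $(12m+1)s$.

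After step $s$, the image under $\varphi_s$ of each group of time $s$ is connected. In particular, so are the terminals of that group. Before step $s$, the terminals therefore lie in at most $N(s/2)+1$ connected components of the subgraph. Each added path reduces the number of connected components meeting $R\cup Y_s$, so step $s$ adds at most $N(s/2)+q$ paths.

Since $N$ is nonincreasing, $sN(s/2)\le4\int_{s/4}^{s/2}N(t)\,dt$. All steps together thus cost at most

$$(12m+1)\left(4\cdot\mathit{lower}+2qt^*\right)\le6(12m+1)\,\mathit{lower}.$$

Finally, add the at most $2q$ late parts, and join the first vertex $v$ of each to $\varphi_{t^*}(v)$ by a shortest path. The joining paths cost at most $12mqt^*\le12m\cdot\mathit{lower}$, and the late parts are bounded by (5).

Each late part is now connected to the terminal at which its trail starts. The two trails of a merge end at the same vertex, so the subgraph realizes every merge after $t^*$ as well. It connects all terminals and costs $O(n^{1/4})\cdot\mathit{lower}$. □
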